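# A sharp worst-case bound on the number of weighted-constraint parameters in problems with multiobjective generalized Nash equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$th-objective weighted-constraint reformulation of a problem with multiobjective generalized Nash equilibrium constraints gives the leader $s_v-1$ free weights for each follower $v$ with $s_v$ objectives. We determine how far this number can be reduced, in the worst case, when a follower's weights may depend on a common parameter and on the decisions of the other players. Let $h$ be the largest integer such that the followers with at least $h$ variables have at least $h$ free weights in total. For positive $C^1$ objectives and a compact set of feasible profiles, $h$ parameters suffice, with $C^1$ weights. For followers of bounded size, this number stays bounded however many followers there are. The bound is sharp for every choice of sizes. There is a $C^1$ game in which locally Lipschitz weights with fewer than $h$ parameters miss almost every equilibrium, and a polynomial game in which $C^\infty$ weights do so. If the leader has enough variables and the parameter must be a $C^\infty$ function of the decisions, the bound for $C^\infty$ weights holds on an open set of problems.

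**Keywords:** generalized Nash equilibrium problem, multiobjective optimization, $k$th-objective weighted-constraint approach, lower bounds, sublevel set estimates.

**AMS Subject classification:** 90C26, 90C29, 90C33, 91A65.

## 1. Introduction

A hierarchical problem whose followers have several objectives is usually treated by scalarization. Each follower receives a vector of weights, and these weights become additional variables of the leader. For games, the use of weights goes back to Shapley [16]. Guo [11] applied weighted sums to programs constrained by convex multiobjective generalized Nash equilibrium problems. The additional variables enlarge the upper level and can create artificial local solutions; see [8].

Weighted sums miss efficient points of nonconvex problems. The weighted-constraint technique of Burachik, Kaya and Rizvi [5] reaches all weakly efficient points. Lafhim [12] used it for one follower, and El-Yahyaoui and Lafhim [9] extended it to $N$ followers in a generalized Nash game. If follower $v$ has $m_v$ variables and $s_v$ objectives, then Theorem 2 and Proposition 1 of [9] give a reformulation with

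$$S=\sum_{v=1}^N (s_v-1)$$

free parameters at the upper level.

We ask how many of these parameters are needed. In a generalized Nash game, the problem of a follower already depends on the opponents' strategies. Its weights can depend on them too, without any change in the form of its subproblems. We call such a dependence a *weight rule*. The answer is the number

$$h=\max\Big\{q\in\{0,1,2,\dots\}:\ \sum_{v:\ m_v\ge q}(s_v-1)\ge q\Big\}.\tag{1.1}$$

For followers of equal size, $h=\min\{m_1,\,N(s_1-1)\}$.

Our first goal is to show that $h$ parameters suffice. Theorem 1 proves this for positive $C^1$ objectives and a compact set of feasible profiles. In particular, one parameter then serves any number of one-dimensional followers with any numbers of objectives.

Our second and main goal is to show that $h$ cannot be lowered, whatever the sizes $m_v$ and $s_v$ are. Theorem 2 proves this for locally Lipschitz rules and a $C^1$ game. Theorem 3 proves it for $C^\infty$ rules and a polynomial game. Theorem 4 proves it on an open set of problems with many leader variables, for $C^\infty$ rules whose parameter can be selected smoothly. For sufficiently large $m_v$, an explicit convex example shows that locally Lipschitz rules also need all $S$ parameters for the weighted sums of [11].

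To our knowledge, this question has not been studied before. Feinstein and Rudloff [10] avoid scalarization by passing to vector optimization, and weights that change over time appear in [1]. Measuring a mechanism by the dimension of its messages is classical in economics [14].

Several of our tools are borrowed. Announcing a sum, from which each participant recovers the one term it cannot see, is standard in index coding and hat guessing [3, 6]. The counting and Cauchy–Schwarz arguments have discrete models in multiparty communication complexity [2]. Counting Taylor coefficients to exclude superpositions goes back to Hilbert; see [17]. Christ, Li, Tao and Thiele [7, Theorem 2.8] prove related sublevel set estimates with an unspecified positive exponent. We need every exponent below $h$, and obtain this by a random construction on infinitely many scales.

Section 2 fixes the problem and recalls the scalarization. Section 3 introduces weight rules and constructs the smaller reformulation. Section 4 contains the lower bounds and two examples.

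## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and $\operatorname{vol}$ for Lebesgue measure. A profile is $y=(y^1,\dots,y^N)\in\mathbb R^m$, where $y^v\in\mathbb R^{m_v}$ and $m=\sum_v m_v$. The vector $y^{-v}$ consists of all blocks except $y^v$.

The leader chooses $x\in X\subset\mathbb R^n$. Follower $v$ minimizes $f^v=(f^v_1,\dots,f^v_{s_v})$ over a set $Y^v(x,y^{-v})$.

**Definition 1.** A strategy $y^v\in Y^v(x,y^{-v})$ is *weakly efficient* if no $z\in Y^v(x,y^{-v})$ satisfies $f^v_k(x,z,y^{-v})<f^v_k(x,y)$ for all $k$. The set $\mathcal H_{\rm weff}(x)$ of equilibria consists of the profiles in which every $y^v$ is weakly efficient.

The leader's problem is

$$\min_{x,y}F(x,y)\quad\text{s.t.}\quad (x,y)\in\Omega:=\{(x,y):x\in X,\ y\in\mathcal H_{\rm weff}(x)\}.\tag{P}$$

Let $D=\{(x,y):x\in X,\ y^v\in Y^v(x,y^{-v})\text{ for all }v\}$. We assume the following throughout.

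$(\mathcal A_1)$: The functions $f^v_k$ are of class $C^r$ on $\mathbb R^n\times\mathbb R^m$, where $r\in\{1,2,\dots,\infty\}$.

$(\mathcal A_2)$: The set $D$ is compact, and every $f^v_k$ is positive on $D$.

On a compact set, positivity can be arranged by adding constants.

Let $\mathbb W^v_+$ be the set of positive vectors in $\mathbb R^{s_v}$ with sum one. For $w\in\mathbb W^v_+$, denote by $\Psi^v_k(x,y^{-v},w)$ the solution set of

$$\min_{z\in Y^v(x,y^{-v})} f^v_k(x,z,y^{-v})\quad\text{s.t.}\quad w_lf^v_l(x,z,y^{-v})\le w_kf^v_k(x,z,y^{-v})\quad(l\ne k).$$

For $(x,y)\in D$, define $\omega^v(x,y)\in\mathbb W^v_+$ by

$$\omega^v_k(x,y)=\frac{1/f^v_k(x,y)}{\sum_l 1/f^v_l(x,y)}.$$

The next fact comes from [5] and underlies [9]. We include its short proof.

**Lemma 1.** *Let $(x,y)\in D$ and $w\in\mathbb W^v_+$. Then $y^v\in\bigcap_k\Psi^v_k(x,y^{-v},w)$ if and only if $y^v$ is weakly efficient and $w=\omega^v(x,y)$.*

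*Proof.* We suppress $x$ and $y^{-v}$. The point $y^v$ is feasible for all $s_v$ subproblems exactly when the numbers $w_kf^v_k(y^v)$ coincide, that is, when $w=\omega^v(x,y)$. Assume this equality.

If $z$ improves every objective, choose $k$ maximizing $w_kf^v_k(z)$. Then $z$ is feasible and better than $y^v$ in subproblem $k$. Conversely, if $z$ is feasible and better in subproblem $k$, then for every $l$,

$$w_lf^v_l(z)\le w_kf^v_k(z)<w_kf^v_k(y^v)=w_lf^v_l(y^v).\qquad\square$$

We also use two classical results.

- *Sard's theorem* [15]. The critical values of a $C^\infty$ map from a second countable manifold to $\mathbb R^m$ form a null set.
- *Newton's formula* [4]. Let $\phi$ be smooth on $[-1,1]$, and let $z_0,\dots,z_a\in[-1,1]$ be nodes, possibly repeated. The Hermite interpolant at these nodes is $\sum_{k\le a}\phi[z_0,\dots,z_k]\prod_{i<k}(z-z_i)$. Its error is $\phi[z_0,\dots,z_a,z]\prod_{i\le a}(z-z_i)$. A divided difference of order $k$ is bounded in absolute value by $\sup|\phi^{(k)}|/k!$.

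## 3. The weighted-constraint scalarization with fewer parameters

**Definition 2.** A *weight rule with $p$ parameters* consists of a nonempty open set $T\subset\mathbb R^p$ and maps

$$\rho^v:T\times\mathbb R^n\times\mathbb R^{m-m_v}\to\mathbb W^v_+,\qquad v=1,\dots,N.$$

For $x\in X$ and $t\in T$, put

$$\mathcal H_\rho(x,t)=\Big\{y:\ y^v\in\bigcap_{k=1}^{s_v}\Psi^v_k\big(x,y^{-v},\rho^v(t,x,y^{-v})\big)\text{ for all }v\Big\}.$$

The rule is *exact* if $\mathcal H_{\rm weff}(x)=\bigcup_{t\in T}\mathcal H_\rho(x,t)$ for all $x\in X$. An *encoder* is a map $e:\mathbb R^n\times\mathbb R^m\to T$ such that $y\in\mathcal H_\rho(x,e(x,y))$ for all $(x,y)\in\Omega$.

A rule may be designed with full knowledge of the game, but $\rho^v$ may not depend on $y^v$. The scalarization in [9] is the rule with $p=S$ in which $t$ lists all the free weights.

By Lemma 1,

$$\mathcal H_\rho(x,t)=\{y\in\mathcal H_{\rm weff}(x):\ \rho^v(t,x,y^{-v})=\omega^v(x,y)\text{ for all }v\}.\tag{3.1}$$

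In particular, every rule with an encoder is exact.

**Theorem 1.** *Suppose that $(\mathcal A_1)$ and $(\mathcal A_2)$ hold.*

1. *There is an exact $C^r$ weight rule with $h$ parameters and a $C^r$ encoder.*
2. *With at most $h+\max\{0,\max_v s_v-2\}$ parameters, there is such a rule whose parameter is unique: $y\in\mathcal H_\rho(x,t)$ implies $t=e(x,y)$. If all $s_v\le2$, uniqueness therefore costs no extra parameter.*

*Proof.* Let $B$ be a set of followers and $p$ an integer such that

$$\sum_{v\in B}(s_v-1)\le p,\qquad m_v\le p\quad\text{for all }v\notin B.\tag{3.2}$$

We construct a rule with $T=\mathbb R^p$. Followers in $B$ will recover their weights from $t$, and the others will recover their strategies.

Let $\sigma_v:\mathbb R^{s_v-1}\to\mathbb W^v_+$ send $a$ to the normalization of $(\exp a_1,\dots,\exp a_{s_v-1},1)$. This is a diffeomorphism. On $D$ we have $\omega^v=\sigma_v\circ\lambda^v$, where $\lambda^v_k=\log(f^v_{s_v}/f^v_k)$. Using a cutoff function, extend $\lambda^v$ from $D$ to a compactly supported $C^r$ map on the whole space.

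Let $\kappa(x,y)\in\mathbb R^p$ list the vectors $\lambda^v(x,y)$, $v\in B$, followed by zeros. The map $\kappa$ is Lipschitz, so we can fix $\eta>0$ with $\eta\operatorname{Lip}(\kappa)\le1/2$. For $v\notin B$, let $\iota_v:\mathbb R^{m_v}\to\mathbb R^p$ append zeros. Define

$$e(x,y)=\sum_{u\notin B}\iota_uy^u+\eta\,\kappa(x,y).$$

For $v\in B$, the vector

$$a=\eta^{-1}\Big(t-\sum_{u\notin B}\iota_uy^u\Big)$$

does not involve $y^v$. Let $a^v$ be its block in the position that $\lambda^v$ occupies in $\kappa$, and put $\rho^v=\sigma_v(a^v)$.

For $v\notin B$, consider the following equation in $z\in\mathbb R^{m_v}$:

$$z+\eta\,\iota_v^\top\kappa(x,z,y^{-v})=\iota_v^\top\Big(t-\sum_{u\notin B,\ u\ne v}\iota_uy^u\Big).$$

By the contraction principle it has a unique solution $z^v(t,x,y^{-v})$. This solution is $C^r$ by the implicit function theorem. Put $\rho^v=\sigma_v(\lambda^v(x,z^v,y^{-v}))$.

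If $t=e(x,y)$, then $a=\kappa(x,y)$ and $z^v=y^v$. Hence $\rho^v=\omega^v(x,y)$ for all $v$ whenever $(x,y)\in D$. By (3.1), $e$ is an encoder.

Suppose now that the first inequality in (3.2) is an equality, and let $y\in\mathcal H_\rho(x,t)$. Then (3.1) gives $a^v=\lambda^v(x,y)$ for all $v\in B$. These blocks fill $\mathbb R^p$, so $t=e(x,y)$.

For (1), take $p=h$ and $B=\{v:m_v>h\}$. Condition (3.2) holds because $q=h+1$ is not admissible in (1.1).

For (2), start from this set $B$ and add followers one at a time until $\sum_{v\in B}(s_v-1)\ge h$. This is possible since $S\ge h$. Take $p$ equal to the resulting sum. $\square$

Every exact rule gives a reformulation

$$\min_{x,y,t}F(x,y)\quad\text{s.t.}\quad x\in X,\quad t\in T,\quad y\in\mathcal H_\rho(x,t).\tag{P$_\rho$}$$

The following counterpart of [9, Proposition 1] needs no closedness hypothesis.

**Proposition 1.** *Let $\rho$ be a weight rule with a continuous encoder $e$.*

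1. *If $(\bar x,\bar y)$ is a local (global) solution of (P), then every feasible triple $(\bar x,\bar y,t)$ is a local (global) solution of $(\mathrm P_\rho)$.*
2. *If $(\bar x,\bar y,t)$ is a global solution of $(\mathrm P_\rho)$, then $(\bar x,\bar y)$ is a global solution of (P).*
3. *If $(\bar x,\bar y,e(\bar x,\bar y))$ is a local solution of $(\mathrm P_\rho)$, then $(\bar x,\bar y)$ is a local solution of (P).*

*Proof.* The feasible set of $(\mathrm P_\rho)$ projects onto $\Omega$, and $F$ does not involve $t$. This gives (1) and (2). The continuous map $(x,y)\mapsto(x,y,e(x,y))$ sends $\Omega$ into that feasible set, which gives (3). $\square$

For the rule in Theorem 1(2), the local solutions of the two problems thus correspond bijectively. For the rule in Theorem 1(1), we make no claim about local solutions with $t\ne e(\bar x,\bar y)$.

**Remark 1.** Substituting $w^v=\rho^v(t,x,y^{-v})$ in [9, (4.5)] gives an optimal value reformulation of $(\mathrm P_\rho)$. One could also eliminate the weights by substituting $w^v=\omega^v(x,y)$. The problem posed to a follower would then depend on its own answer, which Definition 2 excludes. Our results count variables and do not assert that $(\mathrm P_\rho)$ is faster to solve.

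## 4. Lower bounds on the number of parameters

Fix any sizes $m_v,s_v$ with $h\ge1$. By (1.1), there are distinct pairs $(v_i,k_i)$, $i=1,\dots,h$, such that

$$m_{v_i}\ge h,\qquad k_i<s_{v_i}.$$

Put $Q=[-1,1]^m$. Below, $C$ denotes constants that depend only on the sizes.

Given $\theta:\mathbb R^m\to\mathbb R^h$ with $\|\theta\|\le1/(2h)$ on $Q$, define a game $\Gamma(\theta)$ by $Y^v=[-1,1]^{m_v}$ and

$$f^{v_i}_{k_i}=1+\theta_i,\qquad f^v_{s_v}=1-\sum_{i:\ v_i=v}\theta_i,\qquad f^v_k=1\ \text{ otherwise}.$$

The game does not depend on $x$, and $(\mathcal A_2)$ holds for every compact $X$. Since $\sum_kf^v_k=s_v$, no follower can improve all its objectives. Hence $\mathcal H_{\rm weff}(x)=Q$.

With a weight rule $\rho$ we associate the functions

$$c_i(t,x,y^{-v_i})=s_{v_i}\frac{1/\rho^{v_i}_{k_i}(t,x,y^{-v_i})}{\sum_l1/\rho^{v_i}_l(t,x,y^{-v_i})}-1.$$

They have the same local regularity as $\rho$. In any game satisfying $(\mathcal A_2)$, formula (3.1) gives

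$$y\in\mathcal H_\rho(x,t)\ \text{ and }\ \sum_kf^{v_i}_k(x,y)=s_{v_i}\quad\Longrightarrow\quad c_i(t,x,y^{-v_i})=f^{v_i}_{k_i}(x,y)-1.\tag{4.1}$$

In $\Gamma(\theta)$, the last expression is $\theta_i(y)$.

### 4.1. Lipschitz weight rules

Call a Borel map $c:Q\to\mathbb R^h$ a *guess* if each $c_i$ is independent of the block $y^{v_i}$. We construct a map $\theta$ that no guess approximates on a large set.

**Lemma 2.** *Let $\delta_j=2^{-j^2}$. There is $\theta\in C^1(\mathbb R^m;\mathbb R^h)$ with $\|\theta\|\le1/(2h)$ such that, for every $\beta<h$,*

$$\sup_{c}\operatorname{vol}\{y\in Q:\|\theta(y)-c(y)\|\le\delta_j\}=o(\delta_j^\beta)\qquad(j\to\infty),$$

*where the supremum is over all guesses.*

*Proof. Step 1: the form of $\theta$.* Fix a smooth $b:\mathbb R^m\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^m$ and vanishes outside $(-\frac12,\frac12)^m$. For $j\ge j_0$, put

$$u_j(y)=\frac{\delta_j}{j^2}\sum_a\xi_{j,a}\,b\Big(\frac{y-a}{\delta_j}\Big).$$

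Here $a$ runs over $\frac{\delta_j}2\mathbb Z^m\cap[-2,2]^m$, and the coefficients $\xi_{j,a}\in[-1,1]^h$ will be chosen below. The bumps have bounded overlap, so $\|u_j\|\le C\delta_j/j^2$ and $\|Du_j\|\le C/j^2$.

Set $\vartheta_j=\sum_{j_0\le l<j}u_l$ and $\theta=\sum_{l\ge j_0}u_l$. The series converges in $C^1$. Fix $j_0$ so large that, for every choice of coefficients, each $\vartheta_j$ is $1$-Lipschitz and

$$\|\theta\|\le\frac1{2h},\qquad\|u_j\|\le\delta_j,\qquad\|\theta-\vartheta_j\|\le\delta_j .$$

Truncating a guess to $[-1,1]^h$ does not move it away from $\theta$, so we consider only guesses with values in that cube. The set in the statement lies in

$$A_j(c)=\{y\in Q:\|\vartheta_j(y)-c(y)\|\le2\delta_j\}.$$

*Step 2: the choice of $u_j$.* Suppose that $\vartheta_j$ has been fixed. Write $\delta=\delta_j$ and $\varepsilon=\delta_{j+1}$, so that $\varepsilon\le\delta/8$. Let $G=\delta\mathbb Z^m\cap[-1,1)^m$.

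A *test* is a pair $(o',c')$, where $o'\in\varepsilon\mathbb Z^m\cap[0,\delta)^m$ and $c':G\to(\varepsilon\mathbb Z\cap[-1,1])^h$ has its $i$th component independent of block $v_i$. Since $m_{v_i}\ge h$, the number of tests is at most

$$(\delta/\varepsilon)^m\,(3/\varepsilon)^{h(2/\delta)^{m-h}}.$$

This is less than $\exp U$, where $U=Cj^2\delta^{h-m}$ with a suitable $C$. For a test, put

$$I=\{g\in G:\|\vartheta_j(o'+g)-c'(g)\|\le\delta+4\varepsilon\},$$

$$J=\{g\in G:\|\vartheta_{j+1}(o'+g)-c'(g)\|\le4\varepsilon\}.$$

The set $I$ does not depend on $u_j$, and $J\subset I$.

Draw the $\xi_{j,a}$ independently and uniformly from $[-1,1]^h$. Choose $a_0\in\frac\delta2\mathbb Z^m$ with $\|o'-a_0\|\le\delta/4$. For $g\in G$, the bump centered at $a_0+g$ equals $1$ at $o'+g$ and vanishes at all other points of $o'+G$.

Condition on the coefficients whose centers lie outside $a_0+G$. The events $\{g\in J\}$ are then independent, and each has probability at most

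$$\gamma_j=(4j^2\varepsilon/\delta)^h.$$

Therefore

$$\mathbb E\exp|J|\le(1+2\gamma_j)^{|I|}\le\exp(2\gamma_j|I|).$$

By Markov's inequality, $|J|\ge2\gamma_j|I|+U$ has probability at most $\exp(-U)$. A union bound allows us to fix the coefficients so that

$$|J|\le2\gamma_j|I|+U\qquad\text{for every test.}\tag{4.2}$$

*Step 3: from tests to guesses.* Let $c$ be a guess and $o\in[0,\delta)^m$. Round $o$ and the values $c(o+g)$ down to multiples of $\varepsilon$. This produces a test $(o',c')$.

If $o+g\in A_{j+1}(c)$, then $g\in J$, because each of the two roundings costs at most $\varepsilon$. If $g\in I$, then $o+g\in A_j(c)$, because $\delta+6\varepsilon\le2\delta$. Thus (4.2) gives

$$|\{g\in G:o+g\in A_{j+1}(c)\}|\le2\gamma_j\,|\{g\in G:o+g\in A_j(c)\}|+U.$$

Integration over $o$ yields

$$\operatorname{vol}A_{j+1}(c)\le2\gamma_j\operatorname{vol}A_j(c)+Cj^2\delta_j^h.$$

Put $M_j=\delta_j^{-\beta}\sup_c\operatorname{vol}A_j(c)$. Then

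$$M_{j+1}\le2(4j^2)^h\,2^{-(2j+1)(h-\beta)}M_j+Cj^2\,2^{\beta(j+1)^2-hj^2}.$$

Since $\beta<h$, both the coefficient of $M_j$ and the last term tend to zero. Hence $M_j\to0$. $\square$

**Theorem 2.** *Consider the $C^1$ game $\Gamma(\theta)$, with $\theta$ from Lemma 2. Let $\rho$ be a weight rule with $p$ parameters that is locally Hölder continuous with exponent $\alpha\in(0,1]$. If $p<\alpha h$, then $\bigcup_t\mathcal H_\rho(x,t)$ is a null set for every $x\in X$, although $\mathcal H_{\rm weff}(x)=Q$. In particular, every exact locally Lipschitz rule for this game has at least $h$ parameters.*

*Proof.* Fix $x$ and a compact cube $K\subset T$. For each $t$, the functions $c_i(t,x,\cdot)$ form a guess $c_t$. By compactness, there is $L>0$ with

$$\|c_t(y)-c_{t'}(y)\|\le L\|t-t'\|^\alpha\qquad(t,t'\in K,\ y\in Q).$$

Choose a $(\delta_j/L)^{1/\alpha}$-net of $K$ with $O(\delta_j^{-p/\alpha})$ points. If $y\in\mathcal H_\rho(x,t)$ with $t\in K$, then $c_t(y)=\theta(y)$ by (4.1). Hence $\|\theta(y)-c_{t'}(y)\|\le\delta_j$ for some point $t'$ of the net.

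By Lemma 2 with $\beta=p/\alpha$, the outer measure of $\bigcup_{t\in K}\mathcal H_\rho(x,t)$ is at most $O(\delta_j^{-\beta})\,o(\delta_j^\beta)$. It is therefore zero. Countably many cubes cover $T$. $\square$

**Remark 2.** Some regularity is necessary. There are $1/h$-Hölder curves that fill a cube in $\mathbb R^h$ [13]. Composing the rule of Theorem 1(1) with such a curve through $e(D)$ gives an exact rule with one parameter. This attains the bound $p\ge\alpha h$ at $\alpha=1/h$.

### 4.2. Smooth weight rules

The game in Theorem 2 oscillates on infinitely many scales. For smooth rules, a polynomial game suffices.

Put $d=m(h+m)$, and let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^h$ of degree at most $d$. Call an element of $\mathcal P$ *representable* if it is the Taylor polynomial of order $d$ at $0$ of a map

$$y\mapsto\big(c_i(e(y),y^{-v_i})\big)_{i=1}^h,$$

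where $e$ and the $c_i$ are any $C^\infty$ germs and $e$ takes values in $\mathbb R^{h-1}$.

**Lemma 3.** *The set $\mathcal R=\{P(\cdot-a):P\text{ representable},\ a\in\mathbb R^m\}$ is nowhere dense in $\mathcal P$.*

*Proof.* We may normalize $e(0)=0$ and replace $e$ and the $c_i$ by their Taylor polynomials of order $d$. Each $c_i$ has $h-1+m-m_{v_i}\le m-1$ variables. With $E_k=\binom{d+k}{k}$, the set $\mathcal R$ is thus a polynomial image of a space of dimension at most

$$(h-1)E_m+hE_{m-1}+m.$$

Since $E_m=\frac{d+m}{m}E_{m-1}=(h+m+1)E_{m-1}$, this number is less than $hE_m=\dim\mathcal P$. The components of the parametrization are therefore algebraically dependent, so $\mathcal R$ lies in a proper algebraic subset of $\mathcal P$. $\square$

Fix $\theta^0\in\mathcal P\setminus\operatorname{cl}\mathcal R$ with $\|\theta^0\|\le1/(2h)$ on $Q$. In the next two proofs, a rule with fewer than $h$ parameters is given unused ones so that it has exactly $h-1$.

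**Theorem 3.** *In the polynomial game $\Gamma(\theta^0)$, the set $\bigcup_t\mathcal H_\rho(x,t)$ is null for every $x\in X$ and every $C^\infty$ weight rule with fewer than $h$ parameters.*

*Proof.* Fix $x$, and define

$$\Phi_i(y,t)=\theta^0_i(y)-c_i(t,x,y^{-v_i})\qquad\text{on }\operatorname{int}Q\times T.$$

Let $Z=\Phi^{-1}(0)$ and $\pi(y,t)=y$. By (4.1), it suffices to show that $\pi(Z)$ is null. Suppose that it is not. Choose an embedded $C^\infty$ submanifold $M$ of least dimension such that $\pi(Z\cap M)$ is not null.

Call a point of $M$ *flat* if $\Phi|_M$ and all its derivatives vanish there. Cover $M$ by countably many charts. In a chart, every nonflat point of $Z\cap M$ belongs to a set

$$\{\partial^\nu(\Phi_i|_M)=0,\ \nabla\partial^\nu(\Phi_i|_M)\ne0\}$$

for some $i$ and some multi-index $\nu$. These sets form a countable family of hypersurfaces of $M$. By minimality, their intersections with $Z$ project to null sets.

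By Sard's theorem, the critical points of $\pi|_M$ also project to a null set. Hence there is a flat point $(y_0,t_0)\in Z\cap M$ at which $\pi|_M$ is a submersion.

Take a smooth local section $y\mapsto(y,e(y))\in M$ through this point. All derivatives of $\Phi(y,e(y))$ vanish at $y_0$, so $\theta^0(y_0+\cdot)$ is representable. This contradicts $\theta^0\notin\mathcal R$. $\square$

In the games $\Gamma(\theta)$ every profile is an equilibrium, and a perturbation can destroy this property. If a smooth encoder is required, as Theorem 1 provides, the lower bound survives all small perturbations of a suitable problem.

**Theorem 4.** *Let $n=N(2d+2)^m$, $R=m(2d+2)$ and $Y^v=[-1,1]^{m_v}$. There are a closed ball $X\subset\mathbb R^n$, polynomial objectives $f$ and $\varepsilon>0$ with the following property. For all $C^\infty$ objectives $\tilde f$ with $\|\tilde f-f\|_{C^R(X\times Q)}\le\varepsilon$, assumption $(\mathcal A_2)$ holds, and no $C^\infty$ weight rule with fewer than $h$ parameters has a $C^\infty$ encoder.*

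*Proof.* We show that the leader can turn every point of an arbitrarily small grid into an equilibrium.

Write $y_1,\dots,y_m$ for the coordinates of $y$. Let $V$ be the space of polynomials of degree at most $2d+1$ in each coordinate, and identify $\mathbb R^n$ with $V^N$. Take a ball $X$ about $0$ so small that $|x^v(y)|\le1/4$ for all $x=(x^1,\dots,x^N)\in X$ and $y\in Q$.

Obtain $f$ from $\Gamma(\theta^0)$ by adding $\sum_ly_l^{2d+2}+x^v(y)$ to the last objective of each follower $v$. All objectives are at least $1/4$ on $X\times Q$, so $(\mathcal A_2)$ holds for $\tilde f$ when $\varepsilon<1/4$. Moreover,

$$\sum_k\tilde f^v_k(x,y)=s_v+\sum_ly_l^{2d+2}+x^v(y)+\psi^v(x,y),\qquad\|\psi^v\|_{C^R}\le C\varepsilon.\tag{4.3}$$

For $0<\tau\le1/d$, put

$$G_\tau=\{0,\tau,\dots,d\tau\}^m,\qquad W_\tau(y)=\sum_{l=1}^m\prod_{a=0}^d(y_l-a\tau)^2.$$

Then $W_\tau\ge0$, and $W_\tau$ vanishes on $G_\tau$. The polynomial $W_\tau-\sum_ly_l^{2d+2}$ belongs to $V$ and has norm at most $C\tau$.

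Let $H_l$ be Hermite interpolation in $y_l$ at the nodes $0,\tau,\dots,d\tau$, each taken twice. The operator $I_\tau=H_1\cdots H_m$ takes values in $V$. Each $H_l$ commutes with interpolation and differentiation in the other variables, and

$$1-I_\tau=\sum_l(1-H_l)H_1\cdots H_{l-1}.$$

Newton's formula, applied in each variable, therefore gives

$$\|I_\tau\phi\|\le C\|\phi\|_{C^R(Q)},\qquad|\phi-I_\tau\phi|\le C\|\phi\|_{C^R(Q)}\,W_\tau\ \text{ on }Q,\tag{4.4}$$

with $C$ independent of $\tau$.

Consider the continuous map

$$x\mapsto\Big(W_\tau-\sum_ly_l^{2d+2}-I_\tau\psi^v(x,\cdot)\Big)_{v=1}^N.$$

Its values have norm at most $C(\tau+\varepsilon)$, so it maps $X$ into $X$ when $\tau$ and $\varepsilon$ are small. Brouwer's theorem gives a fixed point $x_\tau$. By (4.3) and (4.4), for $\varepsilon$ small independently of $\tau$,

$$s_v+\tfrac12W_\tau(y)\le\sum_k\tilde f^v_k(x_\tau,y)\le s_v+\tfrac32W_\tau(y)\qquad(y\in Q).$$

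Every point of $G_\tau$ thus minimizes each follower's sum of objectives, with value $s_v$. In particular, $G_\tau\subset\mathcal H_{\rm weff}(x_\tau)$.

Suppose that a $C^\infty$ rule with $h-1$ parameters has a $C^\infty$ encoder $e$. By (4.1), the smooth functions

$$\Phi_i(x,y)=\tilde f^{v_i}_{k_i}(x,y)-1-c_i\big(e(x,y),x,y^{-v_i}\big)$$

vanish on $\{x_\tau\}\times G_\tau$. Let $\tau\to0$ along a sequence for which $x_\tau\to x_0\in X$. For $|\nu|\le d$, the forward difference quotient of $\Phi_i(x_\tau,\cdot)$ at $0$, of order $\nu$ and step $\tau$, is zero. It converges to $\partial_y^\nu\Phi_i(x_0,0)$, which therefore vanishes.

Consequently, the Taylor polynomial of order $d$ at $0$ of $(\tilde f^{v_i}_{k_i}(x_0,\cdot)-1)_i$ is representable. Since $k_i<s_{v_i}$, this polynomial is within $C\varepsilon$ of $\theta^0$. For small $\varepsilon$, this contradicts $\theta^0\notin\operatorname{cl}\mathcal R$. $\square$

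We finish with two explicit games. The first shows where the saving comes from.

**Example 1.** Let $Y^v=[0,1]$ and $f^v=(\exp(-y^v/2),\exp(y^v/2))$ for $v=1,\dots,N$. Every profile is an equilibrium, and $\omega^v=\sigma_v(y^v)$, with $\sigma_v$ as in the proof of Theorem 1.

The required weights fill an $N$-dimensional set. An exact locally Lipschitz rule that ignores the opponents' strategies therefore needs $N$ parameters. In contrast, the rule

$$\rho^v(t,x,y^{-v})=\sigma_v\Big(t-\sum_{u\ne v}y^u\Big)$$

has one parameter and is exact, since $\mathcal H_\rho(x,t)=\{y\in[0,1]^N:\sum_vy^v=t\}$.

The second example shows that, for large $m_v$, Lipschitz rules can fail to save anything even when each follower solves a linear problem.

**Example 2.** Let $S\ge1$ and $\ell=2^{N+2}$, and suppose that $m_v\ge S\ell$ for all $v$. Then $h=S$. Split $\{1,\dots,S\ell\}$ into sets $B_1,\dots,B_S$ of size $\ell$, and put

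$$\theta_i(y)=\mu\sum_{l\in B_i}\prod_{v=1}^Ny^v_l,\qquad\mu=\frac1{2S\ell}.$$

All objectives of $\Gamma(\theta)$ are affine in the follower's own variables. We claim that every guess $c$ satisfies

$$\operatorname{vol}\{y\in Q:\|\theta(y)-c(y)\|\le\delta\}\le C\delta^S\qquad(\delta>0).\tag{4.5}$$

The proof follows the methods of [2, 7]. Let $y$ and $z$ be independent and uniform in $Q$, and let

$$\Lambda(\xi)=\mathbb E\exp\big(\mathrm i\,\xi\cdot(\theta(y)-c(y))\big).$$

Majorize the indicator of $[-1,1]^S$ by a Schwartz function and use Fourier inversion. This bounds the left side of (4.5) by $C\delta^S\int|\Lambda(\xi)|\,d\xi$.

The function $\exp(-\mathrm i\,\xi\cdot c)$ is a product of $N$ factors of modulus one, the $v$th being independent of $y^v$. One application of the Cauchy–Schwarz inequality per block removes these factors. Since $\theta$ is multilinear in the blocks, the result is

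$$|\Lambda(\xi)|^{2^N}\le\mathbb E\exp\big(\mathrm i\,\xi\cdot\theta(y-z)\big)=\prod_{i=1}^S\chi(\mu\xi_i)^\ell,$$

where $\chi(a)=\mathbb E\exp\big(\mathrm i\,a\prod_v(y^v_1-z^v_1)\big)$.

Averaging first over $y^1_1$ and $z^1_1$ gives $\chi(a)=\mathbb E[(\sin b/b)^2]$ with $b=a\prod_{v\ge2}(y^v_1-z^v_1)$. Now $(\sin b/b)^2\le\min\{1,|b|^{-1/2}\}$, and $\mathbb E|y^v_1-z^v_1|^{-1/2}$ is finite. Hence $0\le\chi(a)\le\min\{1,C|a|^{-1/2}\}$, and

$$|\Lambda(\xi)|\le\prod_i\min\{1,C\xi_i^{-2}\}.$$

This is integrable, which proves (4.5). The covering argument of Theorem 2 now shows that every exact locally Lipschitz rule has at least $S$ parameters.

The same estimate applies to weighted sums. Let $\theta^v\in\mathbb R^{s_v-1}$ collect the $\theta_i$ with $v_i=v$. Let $a^v_1,\dots,a^v_{s_v}$ be the vertices of a simplex containing $[-1,1]^{s_v-1}$ in its interior. Give follower $v$ the objectives $1+\|\theta^v(y)-a^v_k\|_2^2$, which are convex and quadratic in $y^v$.

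Every profile is an equilibrium, because it minimizes the weighted sums whose weights are the barycentric coordinates of the $\theta^v(y)$. Suppose that $y\in\operatorname{int}Q$ has no zero coordinate. Then the linear map $y^v\mapsto\theta^v$ is onto, so $y^v$ minimizes the sum with weights $\rho^v$ only if $\theta^v(y)=\sum_k\rho^v_ka^v_k$.

For each $t$, the right sides of these equations form a guess. By (4.5), locally Lipschitz weights with fewer than $S$ parameters miss almost every equilibrium in the weighted-sum reformulation as well.

## 5. Conclusions

Under $(\mathcal A_1)$ and $(\mathcal A_2)$, the $S$ parameters in the reformulation of [9] can be replaced by the $h$ parameters of (1.1), once a follower's weights may depend on the other players' decisions. For every choice of sizes, $h$ is the exact worst-case number in two classes: $C^1$ games with locally Lipschitz rules, and $C^\infty$ games with $C^\infty$ rules. With enough leader variables, $C^\infty$ rules with $C^\infty$ encoders need $h$ parameters on an open set of problems. If no follower has more than two objectives, $h$ parameters also preserve uniqueness of the parameter and the correspondence of local solutions.

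Three questions remain open. We have a smooth game that defeats all Lipschitz rules with fewer than $h$ parameters only when the $m_v$ are large. We do not know the optimal count for rules and encoders that are merely continuous. Finally, with three or more objectives, we have bounded the cost of a unique parameter without determining it exactly.
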